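\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}_\beta}
\newcommand{\yd}{y_{\mathrm d}}

\title{\bf Time-invariant static feedback needs exactly one output derivative to compensate unmatched uncertainties with known bounds at relative degree $n\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many time-derivatives of the output a static, time-invariant, locally bounded feedback needs, in addition to the state, for exact tracking.
The plants are flat single-input systems of order $n\ge3$. Their unmatched uncertainties preserve the relative degree and the control direction and obey known state-dependent bounds.
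Existing static designs use $n-1$ derivatives.
We show that the first derivative is enough for global finite-time tracking, along all Filippov solutions.
With no derivative, small constant uncertainties already make the problem unsolvable.
If a common Lyapunov function of the tracking error must decrease pointwise, as in Lyapunov redesign, then all $n-1$ derivatives are necessary.
Our feedback is discontinuous and uses the actuated state of the plant as memory.
It is an existence result and assumes exact measurements and ideal switching.
\end{abstract}

\section{Introduction}
Feedback of output derivatives is an established remedy for unmatched uncertainties, that is, uncertainties acting outside the input channel.
If such an uncertainty preserves the relative degree $n$ of a flat output $y$, it is matched in the coordinates $y,\dot y,\dots,y^{(n-1)}$, where discontinuous feedback can reject it.
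Tietze, Wulff and Reger \cite{TWR} use this fact in a Lyapunov redesign for model-following control, building on the sliding mode design of \cite{WPR}.
In its single-loop form, their controller is a static feedback of the state and $n-1$ output derivatives.
These derivatives depend on the uncertainty, so each of them is an additional measurement.

Higher-order sliding mode controllers use the same derivatives \cite{Lev03,EF}.
Techniques that avoid measuring them give the controller memory, in the form of differentiators \cite{Lev03}, stored samples \cite{Lev07}, artificial delays \cite{ZF} or, for tracking within a funnel, input filters \cite{SB}.
The closest memoryless result we know of is the vortex algorithm of Kochetkov and Utkin \cite{KU}, which rejects smooth unmatched perturbations asymptotically at relative degree two.
The lower bounds on controller order in \cite{NW} assume smoothness and, as noted there, do not extend to discontinuous feedback.

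This study determines the number of derivatives that time-invariant static feedback needs for $n\ge3$, given known bounds on the uncertainty and the reference.
The number is one, whatever the value of $n$.
The uncertainty need not be triangular or small, the input gain may be unknown, and tracking is global and can be achieved in finite time.
The idea is to let the tracking error $e$ take the role of time.
While $e$ moves, the feedback records samples of $\dot e$ in tiny displacements of the actuated state.
From them it evaluates the sign that a Lyapunov redesign would apply, and then applies that sign.
The Lyapunov function decreases only on average, and we show that this is unavoidable with fewer than $n-1$ derivatives.

Several ingredients have precedents.
Periodic switching functions appear in \cite{Dra}, and passing information through the plant goes back at least to \cite{Wit}.
Our list of tests is a decision list in the sense of \cite{Riv}.
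The instability behind the first lower bound is the one found by Anosov \cite{Ano} for relay systems, and we prove it with a Taylor inequality of a kind familiar from oscillation theory \cite{KC}.

Section~\ref{sec:problem} states the problem.
Sections~\ref{sec:state} and~\ref{sec:redesign} give the lower bounds for state feedback and for Lyapunov redesign.
Section~\ref{sec:main} constructs the feedback, proves the main result and treats two special cases.
An example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Problem definition}\label{sec:problem}
As in \cite{TWR}, the process is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+\Delta(x),\qquad y=h(x),
\end{equation}
with $x\in\R^n$, scalar $u$ and $y$, smooth data and unknown $\Delta$.
Throughout, $n\ge3$.
The relative degree is $n$ both with and without $\Delta$, and
\[
\tau=\big[h,\Lie_fh,\dots,\Lie_f^{n-1}h\big]^\top,\qquad
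\tau_{\mathrm n}=\big[h,\Lie_{f+\Delta}h,\dots,\Lie_{f+\Delta}^{n-1}h\big]^\top
\]
are global diffeomorphisms.
The reference $\yd$ is $C^n$ and bounded together with its first $n$ derivatives.
Put
\[
\xi=\tau(x),\qquad r=\|\xi\|,\qquad e=y-\yd,\qquad z=\big[e,\dot e,\dots,e^{(n-1)}\big]^\top .
\]
The nominal linearising input $u=(\omega-\Lie_f^nh)/\Lie_g\Lie_f^{n-1}h$ gives
\begin{equation}\label{eq:dyn}
\dot\xi=A\xi+B\omega+\phi,\qquad \dot z=Az+B(b\,\omega+d),
\end{equation}
where $(A,B)$ is in Brunovsk\'y form and
\[
\phi_i=\Lie_\Delta\Lie_f^{i-1}h,\qquad
b=\frac{\Lie_g\Lie_{f+\Delta}^{n-1}h}{\Lie_g\Lie_f^{n-1}h},\qquad
d=\Lie_{f+\Delta}^nh-b\,\Lie_f^nh-\yd^{(n)} .
\]

Let $\beta:[0,\infty)\to[1,\infty)$ be a known continuous nondecreasing function.
The class $\U$ consists of the pairs $(\Delta,\yd)$ that satisfy, for all $x$ and $t$,
\begin{equation}\label{eq:class}
\frac1{\beta(r)}\le b\le\beta(r),\qquad
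\max\{|d|,\|A\xi+\phi\|,\|z\|\}\le\beta(r),\qquad
r\le\beta(\|z\|).
\end{equation}
By continuity of the data and of $\tau^{-1},\tau_{\mathrm n}^{-1}$, every pair with $b>0$ lies in some $\U$.
This covers the smooth plants of \cite[Theorem~2]{TWR}, where $0<b<2$.
We do ask for more prior knowledge than that theorem, which needs no known bounds on $\phi$, on $\tau_{\mathrm n}$ and its inverse, or on the reference.

A \emph{static feedback with $m$ derivatives} is a locally bounded Borel function
\[
\omega=\kappa\big(\xi,e,\dot e,\dots,e^{(m)}\big).
\]
Solutions are understood in the sense of Filippov \cite{Fil}.
They satisfy \eqref{eq:dyn} with a measurable $\omega(t)$ that lies, almost everywhere, between the lower and upper limits of $\kappa$ at its current argument.
The feedback \emph{achieves tracking on $\U$} if $z=0$ is globally asymptotically stable, uniformly over initial times, solutions and pairs in $\U$.
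We seek the least $m$ for which this is possible.

The lower bounds use only $\yd\equiv0$ and constant $\phi$, i.e.\ $\Delta=(\partial\tau/\partial x)^{-1}\phi$.
They therefore also hold if $\kappa$ may depend on the reference and its derivatives.
For such pairs,
\begin{equation}\label{eq:const}
z=\xi+A^\top\phi,\qquad b=1,\qquad d=\phi_n .
\end{equation}
They belong to $\U$ whenever $\|\phi\|\le1$ and $\beta(r)\ge r+1$.

\section{Unmatched uncertainties and state feedback}\label{sec:state}
We first show that $m=0$ is impossible, however irregular the feedback is.

\begin{thm}\label{thm:zero}
Let $\yd\equiv0$ and $q\in\{n-1,n-2\}$ with $q\ge2$.
There are no locally bounded measurable feedback $\omega=\kappa(\xi)$ and $\varepsilon>0$ with both of the following properties.
\begin{enumerate}
\item[(a)] For every constant $\phi$ with $\|\phi\|\le\varepsilon$ and $\phi_i=0$ for $i>q$, all solutions with $\|\xi(0)\|<\varepsilon$ satisfy $y(t)\to0$.
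\item[(b)] For $\phi=0$ the origin is Lyapunov stable.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose both hold. We first determine the sign of the feedback and then exhibit an oscillation that does not decay.

i) \emph{Sign of the feedback.}
Let $\mathcal K(\xi)$ be the Filippov set of $\kappa$, a compact interval that is upper semicontinuous in $\xi$.
Let $D$ be the ball $\|\xi\|<\varepsilon$ if $q=n-1$, and its intersection with $\{\xi_n=0\}$ if $q=n-2$.
If $\xi\in D$ and $0\in\mathcal K(\xi)$, then $\xi$ is an equilibrium for $\phi=-A\xi$, so (a) forces $\xi_1=0$.
Hence $\mathcal K$ has a fixed strict sign on each of the connected sets $D\cap\{\pm\xi_1>0\}$, and the same sign on a neighbourhood of it.
For $q=n-2$ this means that, in either half of the ball, solutions can reach and cross $\xi_n=0$ in one direction only.

From now on let $\phi=0$. By (b), we may take the initial state so small that the solution stays in the ball.
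If the sign were positive for $\xi_1>0$, a solution starting in the open positive orthant would stay there with $y$ increasing, contrary to (a).
The same argument applies to $\xi_1<0$.
Thus the sign is $-\sgn\xi_1$.

ii) \emph{One half-wave.}
Take a solution with $y(0)=0$, $\dot y(0)>0$ and $\xi_3(0),\dots,\xi_n(0)\ge0$.
Let $(0,t_1)$ be the maximal initial interval on which $y>0$.
If $q=n-1$, put $t_0=0$.
If $q=n-2$, let $[0,t_0]$ be the maximal initial interval on which $\xi_n\ge0$.
Since $y$ increases there, $t_0$ is finite by (a), and $t_0<t_1$.
In both cases, i) gives $y^{(q+1)}\le0$ almost everywhere on $(t_0,t_1)$.
Moreover $a_k:=y^{(k)}(t_0)/k!\ge0$ for $k\le q$, and $a_1\ge\dot y(0)$.
With $s=t-t_0$, Taylor's formula yields
\[
s\dot y-qy=\sum_{k=0}^q(k-q)a_ks^k+\int_0^s\frac{s'(s-s')^{q-1}}{(q-1)!}\,y^{(q+1)}(t_0+s')\,ds'
\le-(q-1)a_1s .
\]
The same formula, applied to $y^{(k)}$, gives $s\,y^{(k+1)}\le(q-k)\,y^{(k)}$ for $k<q$.
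If $t_1=\infty$, boundedness of $y$ gives $\dot y\le-a_1/2$ for large $s$, which contradicts $y>0$.
Therefore $y(t_1)=0$, $\dot y(t_1)\le-\dot y(0)$ and $\xi_3(t_1),\dots,\xi_n(t_1)\le0$.

iii) \emph{Iteration.}
At $t_1$ the hypotheses of ii) hold with reversed signs.
We obtain zeros $t_1<t_2<\cdots$ of $y$ at which $\dot y$ alternates in sign and $|\dot y|\ge\dot y(0)$.
Since $|\ddot y|<\varepsilon$, these zeros tend to infinity, and $|y|$ reaches $\dot y(0)^2/(2\varepsilon)$ after each of them.
This contradicts (a).
\end{proof}

The case $q=n-1$ excludes $m=0$.
In the case $q=n-2$ we have $y^{(n-1)}=\xi_n$ by \eqref{eq:const}.
So for $n\ge4$ it does not help to measure only the highest derivative $y^{(n-1)}$: it matters which derivative is measured.

\section{Unmatched uncertainties and Lyapunov redesign}\label{sec:redesign}
Lyapunov redesign starts from a continuous nominal feedback $v$, a positive definite and radially unbounded $V\in C^1(\R^n)$, and a continuous positive definite $W$ such that
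\begin{equation}\label{eq:nominal}
\nabla V(z)\big(Az+Bv(z)\big)\le-W(z).
\end{equation}
With $w=\partial V/\partial z_n$, solutions of \eqref{eq:dyn} satisfy
\begin{equation}\label{eq:Pi}
\dot V\le-W(z)+\Pi,\qquad \Pi:=w(z)\big(b\,\omega+d-v(z)\big).
\end{equation}
Define $\gamma(r)=\beta(r)+\max_{\|z\|\le\beta(r)}|v(z)|$.
On $\U$, the bounds \eqref{eq:class} hold with $\gamma$ in place of $\beta$, and $|d-v(z)|\le\gamma(r)$.
Thus $\omega=-\gamma(r)^2\sgn w(z)$ gives $\Pi\le0$ at every point.
This feedback uses $n-1$ derivatives, and no pointwise design can use fewer.

\begin{thm}\label{thm:all}
Let $\yd\equiv0$, let $V\in C^1(\R^n)$ be positive definite, and let $\kappa$ be a static feedback with $m\le n-2$ derivatives.
For every $\varepsilon>0$ there are a constant $\phi$ and a state, with $\|\phi\|,\|z\|\le\varepsilon$, at which the derivative of $V(z)$ along the closed-loop vector field is positive.
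\end{thm}

\begin{proof}
Suppose not.
For $\|z\|\le\varepsilon/2$ choose $\phi=[0,\dots,0,z_n,\pm\varepsilon/2]^\top$.
By \eqref{eq:const}, $\xi=[z_1,\dots,z_{n-1},0]^\top$, so the control value is a function $\kappa_0(z_1,\dots,z_{n-1})$.
With $F=Az+B\kappa_0$, the two signs of $\phi_n$ give
\[
\nabla V\,F\le-\tfrac\varepsilon2\,|\partial V/\partial z_n|\qquad\text{for }\|z\|\le\varepsilon/2 .
\]
Let $0<c<\min_{\|z\|=\varepsilon/2}V$. Put $\chi=\max\{c-V,0\}^2$ in this ball and $\chi=0$ outside.
Then $\chi$ is $C^1$ with compact support, and $\nabla\chi\,F\ge\frac\varepsilon2|\partial\chi/\partial z_n|$.
Each $F_i$ is independent of $z_i$, so $\int\nabla\chi\,F\,dz=0$ by Fubini's theorem.
Hence $\partial\chi/\partial z_n\equiv0$ and $\chi\equiv0$, although $\chi(0)=c^2$.
\end{proof}

\section{Main result}\label{sec:main}
We now construct a feedback with one derivative.
In view of Theorem~\ref{thm:all}, we control the integral of $\Pi$ over short time intervals.

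\subsection{A relay that uses the plant as memory}
In the following lemma, $\rho$ stands for the actuated state $\xi_n$.
The sets $Z_+$ and $Z_-$ are those on which we want a positive and a negative input, respectively.
They may have the same projection onto the measured coordinates $(e,\dot e)$.

\begin{lem}\label{lem:relay}
Let $\Gamma,\Lambda,c,T>0$ and $\theta\in(0,1)$.
Let $Z_+,Z_-$ be disjoint compact subsets of $\{z:(1-\theta)c\le z_2\le c\}$, or of the negative of this set.
There is a Borel function $\psi:\R^3\to\{-1,0,1\}$ with the following property.
Let $z=[e,\dots,e^{(n-1)}]^\top$ and $\rho$ be absolutely continuous, and $\omega$ measurable, on an interval $I$ of length $T$.
Suppose that almost everywhere
\[
|e^{(n)}|\le\Lambda,\qquad|\omega|\le\Gamma,\qquad|\dot\rho-\omega|\le\theta\Gamma,
\]
and $\omega=\Gamma\psi(e,\dot e,\rho)$ whenever $\psi$ is constant near $(e,\dot e,\rho)$.
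If $z(I)\subset Z_\sigma$ with $\sigma=\pm1$, then
\begin{equation}\label{eq:duty}
\int_I(\Gamma-\sigma\omega)\,dt\le5\theta\Gamma T .
\end{equation}
\end{lem}

\begin{proof}
Replacing $z$ by $-z$ if necessary, we assume $z_2>0$.
If $Z_+$ or $Z_-$ is empty, a constant $\psi$ works, so we assume that neither is.

i) \emph{Derivatives with respect to $e$.}
Since $e$ increases, we can write $\dot e=p(e)$.
From $d/de=z_2^{-1}d/dt$ we see that, for $1\le j\le n-2$, the derivative $p^{(j)}$ equals $z_{j+2}/z_2^{\,j}$ plus a smooth function of $z_2,\dots,z_{j+1}$.
Therefore
\[
J(z)=\big[e,p,p',\dots,p^{(n-2)}\big]^\top
\]
is a smooth injective map on $\{z_2>0\}$.
Along the signals considered, $\|dJ/de\|\le K_1$, where $K_1$ depends only on the data of the lemma.

ii) \emph{A list of affine tests.}
The compact sets $J(Z_+)$ and $J(Z_-)$ have a distance $\delta>0$ and lie in a ball of some radius $\bar a$ about the origin.
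Put $\varepsilon=\delta^2/(16\bar a)$ and choose a finite $\varepsilon$-net within each of them.
List all net points as $a_1,\dots,a_N$ in order of nondecreasing norm, with label $\sigma_k=\pm1$ if $a_k\in J(Z_\pm)$.
Define
\[
S_k(Y)=2+8\delta^{-2}a_k^\top(Y-a_k),\qquad \bar S=1+\max_{k,l}|S_k(a_l)| .
\]
We have $S_l(a_l)=2$. If $k>l$ and $\sigma_k\ne\sigma_l$, then
\[
2a_k^\top(a_l-a_k)=\|a_l\|^2-\|a_k\|^2-\|a_l-a_k\|^2\le-\delta^2,
\]
so $S_k(a_l)\le-2$.
Moving $Y$ by $2\varepsilon$ changes each $S_k$ by at most $1$.
Hence $\|Y-a_l\|\le2\varepsilon$ implies $|S_k(Y)|\le\bar S$ for all $k$, and
\begin{equation}\label{eq:tests}
S_l(Y)\ge1,\qquad S_k(Y)\le-1\quad\text{if }k>l\text{ and }\sigma_k\ne\sigma_l .
\end{equation}
In words, the last test with a positive value carries the correct label.

iii) \emph{Definition of $\psi$.}
Let $M=\lceil nN/\theta\rceil$.
Divide the $e$-axis into consecutive \emph{cycles} of length $(nN+M)\ell$, numbered by $i\in\mathbb Z$.
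A cycle consists of $N$ tests, followed by a driving step of length $M\ell$.
A test consists of $n-1$ adding steps and one rounding step, each of length $\ell$.
We fix $\ell>0$ so small that
\begin{equation}\label{eq:ell}
\sqrt n\,K_1(nN+M)\ell\le\varepsilon,\qquad
t_{\mathrm c}:=\frac{(nN+M)\ell}{(1-\theta)c}\le\frac{\theta T}8 .
\end{equation}
Each cycle lasts at most $t_{\mathrm c}$.

Suppose test $k$ begins at $e_0$, and let $e_j=e_0+j\ell$.
Let $\hat J_k\in\R^n$ consist of $e_1$, $p(e_1)$ and the forward difference quotients of $p$ at $e_1$ of orders $1,\dots,n-2$, with step $\ell$.
The quotient of order $j$ is an average of $p^{(j)}$ over $[e_1,e_{j+1}]$.
By \eqref{eq:ell}, $\hat J_k$ is thus within $\varepsilon$ of the value of $J(z)$ at the start of the cycle.
Since $\hat J_k$ is linear in the samples, there are affine functions $G_{kj}$, the same for all cycles, such that
\[
\sigma_k\Big(1+\frac{S_k(\hat J_k)}{2\bar S}\Big)=\sum_{j=1}^{n-1}G_{kj}\big(e_j,p(e_j)\big).
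\]
In the adding step $e\in[e_{j-1},e_j)$, put $G=\ell^{-1}(e-e_{j-1})\,G_{kj}(e,\dot e)$.
Because $e,\dot e,\ddot e$ are bounded on $Z_\pm$, there is a constant $K_2$ with $|\dot G|\le K_2$ within every adding step.
Set
\[
\nu=(1-\theta)\Gamma,\qquad\mu=\nu M\ell/c .
\]
Choose $L>0$ with $K_2L<\nu$ and $2L\le\nu\ell/c$, so that $3L<\mu$. Let $\eta=L/(4n\bar S)$.

The \emph{base levels} of cycle $i$ are the points of $i\mu+2\mu\mathbb Z$.
Let $\tilde\rho\in[-\mu,\mu)$ be the offset of $\rho$ from the nearest base level.
Define
\[
\psi(e,\dot e,\rho)=
\begin{cases}
\sgn\sin\big(2\pi(\rho-LG)/\eta\big)&\text{in adding steps},\\
\sgn(L\sgn\tilde\rho-\tilde\rho)&\text{in rounding steps},\\
\sgn\tilde\rho&\text{in driving steps}.
\end{cases}
\]
The current value of $e$ determines the cycle and the step, so $\psi$ is memoryless.

iv) \emph{One cycle.}
We use the following comparison fact and its mirror image.
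Let $\chi$ be absolutely continuous, with $\dot\chi\ge\nu'\ge0$ almost everywhere on $\{a<\chi<a'\}$. If $\chi(t_0)>a$, then
\begin{equation}\label{eq:barrier}
\chi(t)\ge\min\{\chi(t_0)+\nu'(t-t_0),\,a'\}\qquad\text{for }t\ge t_0 .
\end{equation}
Where $\psi$ is locally equal to $\pm1$, we have $\pm\dot\rho\ge\nu$.
In an adding step, $\rho-LG$ therefore increases and decreases in alternate bands of width $\eta/2$.
By \eqref{eq:barrier} it changes by at most $\eta$ during the step.
So the adding steps of test $k$ together change $\rho$ by an amount $D_k$ with
\begin{equation}\label{eq:Dk}
\Big|D_k-\sigma_kL\Big(1+\frac{S_k(\hat J_k)}{2\bar S}\Big)\Big|\le\frac{L}{4\bar S}.
\end{equation}

Let $\sigma=+1$; the case $\sigma=-1$ follows by reversing the inequalities for $\rho$.
Consider a cycle that is completed within $I$.
There is a net point $a_l$ with $\sigma_l=+1$ that lies within $2\varepsilon$ of every $\hat J_k$ of this cycle.
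By \eqref{eq:tests} and \eqref{eq:Dk},
\begin{equation}\label{eq:three}
D_k>-2L\ \text{ for all }k,\qquad D_l>L,\qquad D_k>-L\ \text{ for }k>l .
\end{equation}
Let $\bar\rho$ be a base level with $\rho\ge\bar\rho$ at the start of the cycle, and put $\chi=\rho-\bar\rho$.
A rounding step lasts at least $\ell/c\ge2L/\nu$, and it has $\psi=1$ for $\chi\in(-\mu,-L)\cup(0,L)$.
By \eqref{eq:barrier}, it turns $\chi>-3L$ into $\chi\ge-L$, and $\chi>0$ into $\chi\ge L$.

The three inequalities in \eqref{eq:three} now give, in turn, $\chi\ge-L$ after every test, $\chi\ge L$ after test $l$, and $\chi\ge L$ after every later test.
The driving step lasts at least $M\ell/c=\mu/\nu$ and has $\psi=1$ for $\chi\in(0,\mu)$.
It thus ends with $\rho\ge\bar\rho+\mu$, and $\bar\rho+\mu$ is a base level of the next cycle.

v) \emph{All cycles.}
The interval $I$ contains $P\ge T/t_{\mathrm c}-2$ complete cycles.
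At the start of the first one there is a base level at most $2\mu$ below $\rho$.
By iv), $\rho$ gains at least $(P-2)\mu$ during the complete cycles.
It loses at most $4\Gamma t_{\mathrm c}$ during the two incomplete ones.
Furthermore
\[
\Gamma\ge\frac{\mu}{t_{\mathrm c}}\ge\frac{(1-\theta)^2}{1+\theta}\,\Gamma\ge(1-3\theta)\Gamma .
\]
The total gain is therefore at least $(1-3\theta)\Gamma T-8\Gamma t_{\mathrm c}\ge(1-4\theta)\Gamma T$.
With $|\dot\rho-\omega|\le\theta\Gamma$ we obtain \eqref{eq:duty}.
\end{proof}

The proof allows any initial value of $\rho$.
It also covers solutions that linger on repelling switching surfaces, so no uniqueness of solutions is needed.

\subsection{Control design}\label{sec:design}
Fix $\beta$ and $v,V,W$ as in \eqref{eq:nominal}.
Our feedback will satisfy
\begin{equation}\label{eq:amp}
|\omega|\le12\,\gamma(r+2)^3 .
\end{equation}
By a \emph{motion} we mean any solution of \eqref{eq:dyn}, for any pair in $\U$, with a measurable input obeying \eqref{eq:amp}.
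The constants below are chosen for all motions at once, before the feedback is defined.
For $k\in\mathbb Z$ let
\[
R_k=\{z:2^{k-1}\le V(z)\le2^{k+1}\},\qquad T_k=2^{k+1}\big/\min_{R_k}W .
\]
By \eqref{eq:class} and \eqref{eq:amp}, there are positive constants such that $r\le r_k$, $|e^{(n)}|\le\Lambda_k$ and $|\Pi|\le\Pi_k$ whenever a motion has $z\in R_k$.

\paragraph{Slow motion of $e$.}
Lemma~\ref{lem:relay} does not apply near $\dot e=0$.
There we use the sign of $w_0(e):=w(e,0,\dots,0)$.
Since $Az=0$ on the $z_1$-axis, \eqref{eq:nominal} shows that $w_0(e)\ne0$ for $e\ne0$.
The next lemma says that motions spend little time in
\[
E_k(\eta)=\big\{z\in R_k:\ |z_1|\le\eta,\ \text{ or }\ |z_2|\le\eta\text{ and }w(z)w_0(z_1)\le0\big\}.
\]

\begin{lem}\label{lem:exc}
For each $k$ there is $\eta_k>0$ with the following property.
During any interval of length at most $T_k$ on which $z\in R_k$, a motion spends at most the time $2^{k-2}/\Pi_k$ in $E_k(\eta_k)$.
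\end{lem}

\begin{proof}
Otherwise there are counterexamples $z^l$ for $\eta=1/l$, $l\in\mathbb N$, which we shift to start at time $0$.
They are uniformly Lipschitz.
Along a subsequence their durations converge, and the curves converge to a Lipschitz curve $z$ in $R_k$ with $\dot z_j=z_{j+1}$ for $j<n$.
The times at which $z^l\in E_k(1/l)$ for infinitely many $l$ in this subsequence form a set of measure at least $2^{k-2}/\Pi_k$.
So $z$ spends positive time in $E_k(0)$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set.
At almost every time with $z_1=0$ we thus have $z=0$, which is not in $R_k$.
At almost every time with $z_2=0$ we have $z=[z_1,0,\dots,0]^\top$, and so $w(z)w_0(z_1)=w_0(z_1)^2>0$.
Hence $z$ spends no time in $E_k(0)$, a contradiction.
\end{proof}

\paragraph{Cells.}
Write $\zeta=(e,\dot e,r)$ and consider the compact sets
\[
F_k=\big\{(z_1,z_2,r):\ z\in R_k,\ |z_1|,|z_2|\ge\eta_k,\ 0\le r\le r_k,\ \|z\|\le\beta(r)\big\}.
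\]
For $(\bar e,\bar p,\bar r)\in F_k$, put $\bar\gamma=\gamma(\bar r+1)$ and $\theta=1/(12\bar\gamma^2)$, and form the box
\begin{equation}\label{eq:box}
|e-\bar e|\le|\bar e|/2,\qquad|\dot e-\bar p|\le\theta|\bar p|/2,\qquad|r-\bar r|\le1 .
\end{equation}
In this box, $|\ddot e|+|\dot r|$ is bounded uniformly over all motions, and $|\dot e|\ge|\bar p|/2$.
Choose $K$ with $K|\dot e|>|\ddot e|+|\dot r|$ there, and put
\[
H=K|e-\bar e|+|\dot e-\bar p|+|r-\bar r| .
\]
Let $Q=\{H<H_0\}$, with $H_0>0$ so small that $\overline Q$ lies in the interior of the box.
While a motion is in the box, $H$ strictly decreases as $e$ approaches $\bar e$ and strictly increases afterwards.
So $\partial Q$ is met at most twice during one stay in the box.
Leaving the box from $\overline Q$ takes a time that is bounded below.
The number of times a motion meets $\partial Q$ in an interval of given length is therefore uniformly bounded.

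Cover each $F_k$ by finitely many such sets $Q$, and enumerate all of them as $Q_1,Q_2,\dots$, with constants $\gamma_i,\theta_i$.
On the boxes belonging to $F_k$, we have uniformly $e\to0$ as $k\to-\infty$ and $r\to\infty$ as $k\to\infty$.
Hence the family is locally finite in $\{e\ne0\}$.
The \emph{cells}
\[
\mathcal C_i=Q_i\setminus\bigcup_{l<i}\overline{Q_l}
\]
are open and disjoint.
They cover $\bigcup_i\overline{Q_i}$ except for points of the boundaries $\partial Q_i$.
There are constants $N_{ik}$ such that, in any interval of length $T_k$, the times at which a motion has $\zeta\in\mathcal C_i$ form at most $N_{ik}$ intervals.

\paragraph{Feedback.}
Let $Z_i$ be the set of all $z$ with $\|z\|\le\gamma_i$ whose first two components satisfy the bounds \eqref{eq:box} belonging to $Q_i$.
Along motions, $\zeta\in\mathcal C_i$ implies $z\in Z_i$.
The set $Z_i$ is compact and omits the origin, so it meets only finitely many $R_k$.
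Put
\[
\Gamma_i=12\gamma_i^3,\qquad\delta_i=\min_{Z_i}W\big/(8\gamma_i\Gamma_i).
\]
Choose $\varepsilon_i>0$ so small that $w(z)$ varies by at most $\delta_i$ on any interval of length $\varepsilon_i$ that a motion spends in $\mathcal C_i$, and such that
\begin{equation}\label{eq:budget}
N_{ik}\,\varepsilon_i\le2^{-i}\,2^{k-2}/\Pi_k\qquad\text{whenever }Z_i\cap R_k\ne\emptyset .
\end{equation}
Let $\psi_i$ be given by Lemma~\ref{lem:relay} for $Z_\pm=\{z\in Z_i:\mp w(z)\ge\delta_i\}$ and
\[
\Gamma=\Gamma_i,\quad\theta=\theta_i,\quad T=\varepsilon_i,\quad\Lambda=2\gamma_i\Gamma_i,\quad c=(1+\theta_i/2)|\bar p| ,
\]
where $\bar p$ belongs to the centre of $Q_i$.
The control law is
\begin{equation}\label{eq:law}
\omega=
\begin{cases}
\Gamma_i\,\psi_i(e,\dot e,\xi_n)&\text{if }(e,\dot e,r)\in\mathcal C_i,\\
-12\,\gamma(r)^3\sgn w_0(e)&\text{outside all cells}.
\end{cases}
\end{equation}
It is a static feedback with one derivative.
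It obeys \eqref{eq:amp}, because $\gamma_i\le\gamma(r+2)$ on $\mathcal C_i$.
Its Filippov solutions are therefore motions.

\subsection{Stability and tracking}
\begin{thm}\label{thm:main}
Let $n\ge3$, let $\beta$ be given, and let $v,V,W$ satisfy \eqref{eq:nominal}.
For every pair in $\U$, every Filippov solution of \eqref{eq:dyn}, \eqref{eq:law} extends to all future times, with $x$ and $u$ bounded.
If $V(z(t_0))\le2^k$ for some $k\in\mathbb Z$, then
\begin{equation}\label{eq:claim}
\begin{aligned}
V(z(t))&<2^{k+1}&&\text{for all }t\ge t_0,\\
V(z(t))&\le2^{k-1}&&\text{for some }t\in[t_0,t_0+T_k].
\end{aligned}
\end{equation}
In particular, \eqref{eq:law} achieves tracking on $\U$.
\end{thm}

\begin{proof}
We estimate the integral of $\Pi$ first within a cell and then within $R_k$, and finally deduce \eqref{eq:claim}.

i) \emph{Within a cell.}
Let $I$ be an interval of length $\varepsilon_i$ on which $\zeta\in\mathcal C_i$.
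We claim that
\begin{equation}\label{eq:cell}
\int_I\Pi\,dt\le\tfrac12\int_IW(z)\,dt .
\end{equation}
If $|w|<\delta_i$ somewhere on $I$, then $|w|\le2\delta_i$ throughout, and $\Pi\le4\delta_i\gamma_i\Gamma_i\le W/2$.

Otherwise $z(I)\subset Z_\sigma$ with $\sigma=-\sgn w$, and $w_*:=\inf_I|w|$ satisfies $w_*\le|w|\le2w_*$.
Lemma~\ref{lem:relay} applies with $\rho=\xi_n$, since $|\dot\xi_n-\omega|=|\phi_n|\le\gamma_i=\theta_i\Gamma_i$.
From $wb\,\omega=|w|\,b\,(\Gamma_i-\sigma\omega)-|w|\,b\,\Gamma_i$ we get
\[
\Pi\le2w_*\big(\gamma_i(\Gamma_i-\sigma\omega)+\gamma_i\big)-w_*\Gamma_i/\gamma_i .
\]
By \eqref{eq:duty} and $\gamma_i\ge1$,
\[
\int_I\Pi\,dt\le w_*\varepsilon_i\big(10\gamma_i^2+2\gamma_i-12\gamma_i^2\big)\le0 .
\]

ii) \emph{Within $R_k$.}
Let $z\in R_k$ on $[t',t'']$, where $t''-t'\le T_k$.
The times at which $\zeta$ lies on some $\partial Q_i$ are countable and can be ignored.
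Cut every stay in $\mathcal C_i$ into intervals of length $\varepsilon_i$, to which \eqref{eq:cell} applies, and one shorter remainder.
By \eqref{eq:budget}, the remainders of all cells have total length at most $2^{k-2}/\Pi_k$.

Now consider a time at which $\zeta$ is outside every $\overline{Q_i}$ and $z\notin E_k(\eta_k)$.
Then $|z_1|>\eta_k$, and $\zeta\notin F_k$ forces $|z_2|<\eta_k$.
Hence $w(z)w_0(e)>0$.
By local finiteness, the second line of \eqref{eq:law} holds on a neighbourhood of $\zeta$ and is continuous there.
Thus $\Pi\le|w|\big(\gamma(r)-12\gamma(r)^2\big)\le0$ at almost every such time.

The times not yet considered have $z\in E_k(\eta_k)$.
By Lemma~\ref{lem:exc}, their measure is at most $2^{k-2}/\Pi_k$.
On these times and on the remainders we use $\Pi\le\Pi_k$.
Altogether $\int\Pi\le\frac12\int W+2^{k-1}$, and \eqref{eq:Pi} gives
\begin{equation}\label{eq:shell}
V(z(t''))\le V(z(t'))+2^{k-1}-2^k\,\frac{t''-t'}{T_k}.
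\end{equation}

iii) \emph{Proof of \eqref{eq:claim}.}
Suppose that $V$ first reaches $2^{k+1}$ at a time $t''>t_0$.
Let $t'$ be the last earlier time with $V=2^k$.
If $t''-t'\le T_k$, then \eqref{eq:shell} gives $V(z(t''))<2^{k+1}$.
If $t''-t'>T_k$, it gives $V(z(t'+T_k))\le2^{k-1}$.
Both are impossible, which proves the first assertion.

Hence $z$ is bounded. By \eqref{eq:class} and \eqref{eq:amp}, so are $x$ and $u$, and the solution extends to all future times.
If $V>2^{k-1}$ on all of $[t_0,t_0+T_k]$, then $z\in R_k$ there, and \eqref{eq:shell} gives $V(z(t_0+T_k))\le2^{k-1}$.
This contradiction proves the second assertion.

Iterating \eqref{eq:claim} gives $V(z(t))<2^{l+1}$ for $l\le k$ and $t\ge t_0+\sum_{l<j\le k}T_j$.
These bounds do not depend on the solution or on the pair in $\U$, so the asymptotic stability is global and uniform.
\end{proof}

A stabilising linear $v$ with quadratic $V$ and $W$ satisfies \eqref{eq:nominal}.
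Theorems~\ref{thm:zero} and~\ref{thm:main} therefore answer the question of Section~\ref{sec:problem}.

\begin{cor}\label{cor:one}
Let $n\ge3$ and $\beta(r)\ge r+1$.
The least number of derivatives with which a static feedback achieves tracking on $\U$ is one.
\end{cor}

Theorem~\ref{thm:main} also applies to the process control loop of the model-following scheme in \cite{TWR}.
One takes the model output $y^\star$ as the reference, provided that $(\Delta,y^\star)\in\U$.

\subsection{Special case: homogeneous nominal design}
For every $n$ there is a continuous $v$ for which $Az+Bv(z)$ is globally asymptotically stable and weighted homogeneous of negative degree \cite[Proposition~8.1]{BB}.
Such a vector field has a homogeneous strict Lyapunov function of class $C^1$ \cite{Ros}.
By homogeneity, \eqref{eq:nominal} then holds with $W=cV^a$ for some $c>0$ and $a\in(0,1)$.
In this case $T_k=2^{1+a}\,2^{(1-a)k}/c$ is summable as $k\to-\infty$, and iterating \eqref{eq:claim} yields the following.

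\begin{cor}\label{cor:finite}
With this choice of $v,V,W$, the feedback \eqref{eq:law} achieves finite-time tracking on $\U$.
If $V(z(t_0))\le2^k$, then $z(t)=0$ for all $t\ge t_0+\sum_{j\le k}T_j$.
\end{cor}

\subsection{Special case: no uncertainty in the first channel}
If $\Lie_\Delta h\equiv0$, then $\dot y=\xi_2$ is a known function of the state.
This happens, for instance, when $y$ is a position and its velocity is a state.

\begin{cor}\label{cor:state}
On the pairs in $\U$ with $\Lie_\Delta h\equiv0$, global finite-time tracking is achieved by a locally bounded, time-invariant static feedback of $x$, $\yd$ and $\dot y_{\mathrm d}$ alone.
\end{cor}

All other channels may carry uncertainties that do not vanish on the reference.
In contrast, for $n\ge4$, Theorem~\ref{thm:zero} shows that it is not enough for the last two channels to be free of uncertainty.

\section{Illustrative example}\label{sec:example}
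Take the perturbed integrator chain of \cite{TWR},
\[
\dot\xi_i=(1+\alpha_i)\,\xi_{i+1}\quad(i<n),\qquad\dot\xi_n=\omega+\Phi(\xi),
\]
with $|\alpha_i|\le\frac12$, $|\Phi(\xi)|\le\|\xi\|^2$ and $\yd=\sin t$.
Let $P_k=\prod_{i\le k}(1+\alpha_i)$, which lies in $[2^{-k},2^k]$.
Then $y^{(k)}=P_k\xi_{k+1}$ for $k<n$, and
\[
b=P_{n-1},\qquad d=P_{n-1}\Phi-\yd^{(n)} .
\]
Thus \eqref{eq:class} holds with $\beta(r)=n2^n(1+r)^2$.
By Corollary~\ref{cor:finite}, a single function of the four numbers $e,\dot e,\|\xi\|,\xi_n$ gives global finite-time tracking for all these plants.

The case $n=4$ shows why Lemma~\ref{lem:relay} uses a list of tests.
For quadratic $V$ we have $w=\sum_jc_jz_j$, which in the coordinates $J$ reads
\[
w=c_1e+c_2p+c_3\,pp'+c_4\big(p^2p''+p\,(p')^2\big).
\]
The term $(p')^2$ couples different samples, whereas the adding steps can only sum functions of single samples.
The list reduces the sign of this expression to affine tests and one stored bit.

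\section{Conclusion}\label{sec:conclusion}
For flat systems of order $n\ge3$ with the known bounds \eqref{eq:class}, the first output derivative suffices for exact tracking by time-invariant static feedback.
State feedback alone fails as soon as the class contains all small constant uncertainties.
The $n-1$ derivatives used in \cite{TWR} cannot be reduced as long as a common Lyapunov function must decrease pointwise.

The feedback \eqref{eq:law} has infinitely many switching surfaces, whose spacing is not bounded below.
We make no claim about its behaviour under noise, sampling or actuator dynamics.
It remains open whether finitely many smooth switching surfaces can work with fewer than $n-1$ derivatives.
We also do not know whether a single derivative $y^{(j)}$ with $2\le j\le n-2$ can replace $\dot y$.

\begin{thebibliography}{99}
\bibitem{Ano} D.~V. Anosov. On stability of equilibrium points of relay systems. \emph{Avtomatika i Telemekhanika}, 20(2):135--149, 1959.
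\bibitem{BB} S.~P. Bhat and D.~S. Bernstein. Geometric homogeneity with applications to finite-time stability. \emph{Mathematics of Control, Signals, and Systems}, 17(2):101--127, 2005.
\bibitem{Dra} S.~V. Drakunov. Sliding mode control of the systems with uncertain direction of control vector. In \emph{IEEE Conference on Decision and Control}, 1993.
\bibitem{EF} A.~Estrada and L.~Fridman. Quasi-continuous HOSM control for systems with unmatched perturbations. \emph{Automatica}, 46(11):1916--1919, 2010.
\bibitem{Fil} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{KC} I.~T. Kiguradze and T.~A. Chanturia. \emph{Asymptotic Properties of Solutions of Nonautonomous Ordinary Differential Equations}. Kluwer, 1993.
\bibitem{KU} S.~A. Kochetkov and V.~A. Utkin. Invariance in systems with unmatched perturbations. \emph{Avtomatika i Telemekhanika}, (7):46--83, 2013.
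\bibitem{Lev03} A.~Levant. Higher-order sliding modes, differentiation and output-feedback control. \emph{International Journal of Control}, 76(9--10):924--941, 2003.
\bibitem{Lev07} A.~Levant. Finite differences in homogeneous discontinuous control. \emph{IEEE Transactions on Automatic Control}, 52(7):1208--1217, 2007.
\bibitem{NW} V.~Natarajan and G.~Weiss. Minimal order controllers for output regulation of nonlinear systems. arXiv:1901.01389, 2019.
\bibitem{Riv} R.~L. Rivest. Learning decision lists. \emph{Machine Learning}, 2(3):229--246, 1987.
\bibitem{Ros} L.~Rosier. Homogeneous Lyapunov function for homogeneous continuous vector field. \emph{Systems \& Control Letters}, 19(6):467--473, 1992.
\bibitem{SB} J.~Schaa and T.~Berger. Funnel control with input filter for nonlinear systems with arbitrary relative degree. arXiv:2605.19777, 2026.
\bibitem{TWR} N.~Tietze, K.~Wulff, and J.~Reger. Trajectory tracking model-following control using Lyapunov redesign with output time-derivatives to compensate unmatched uncertainties. arXiv:2501.12916, 2025.
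\bibitem{Wit} H.~S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM Journal on Control}, 6(1):131--147, 1968.
\bibitem{WPR} K.~Wulff, T.~Posielek, and J.~Reger. Compensation of unmatched disturbances via sliding-mode control. In \emph{Variable-Structure Systems and Sliding-Mode Control: From Theory to Practice}, pages 237--272. Springer, 2020.
\bibitem{ZF} K.-K. Zhang and E.~Fridman. Using artificial delays for prescribed/fixed-time static output feedback control of linear systems. arXiv:2610.33878, 2026.
\end{thebibliography}

\end{document}
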